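\documentclass{amsart}
\usepackage{amsmath,amssymb,a4wide,hyperref}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\MP}{\mathrm{M}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}{Remark}

\title[Gaussian martingale posteriors in high dimension]{Sharp high-dimensional Bayesian approximation of Gaussian martingale posteriors and recursive self-training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a model that is repeatedly refitted on its training set, enlarged at each round by $b$ samples drawn from the model itself. The law of the limiting parameter is known as a martingale posterior and is used in place of a Bayesian posterior. Existing comparisons between the two rely on a normal approximation in fixed dimension, which neither singles out a prior nor applies to large models. For a $d$-dimensional Gaussian with unknown mean and covariance, fitted on $n$ observations, we prove that the Hellinger distance between the martingale posterior and the posterior under the flat prior on the natural parameter is of order exactly $\min(1,bd/n)$. For $b=1$ the two therefore merge whenever $d=o(n)$, although asymptotic normality requires $d=o(n^{1/3})$. When $d$ is proportional to $n$, no prior reproduces the martingale posterior. We deduce sharp thresholds for the coverage of credible intervals, and we obtain the rate $b/n$ for general exponential families of fixed dimension.
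\end{abstract}

\maketitle

\section{Introduction}

A fitted generative model can be used to extend its own training set: one draws synthetic observations, appends them to the data, fits the model again, and repeats. Under mild conditions the parameter converges to a random limit. If the synthetic observations come from a Bayesian predictive distribution, a theorem of Doob shows that the limit is a draw from the posterior. Fong, Holmes and Walker \cite{FHW} proposed to run the same scheme with other predictive rules, and called the law of the limit a martingale posterior. The construction needs no prior and no Markov chain sampler. It has been used for uncertainty quantification with neural processes \cite{Lee} and to ask whether in-context learning is Bayesian \cite{Falck}. Its simplest version samples from the current maximum likelihood fit \cite{HW}.

The same recursion is studied in the literature on model collapse, where it describes training on accumulated real and synthetic data \cite{Gerst}. For the Gaussian model, \cite{Kazdan} computes low-order moments in dimension one and treats higher dimensions by simulation. Asymptotic variances for exponential families are derived in \cite{DD}, and non-asymptotic consistency bounds in \cite{BS}.

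A basic question is whether the limit is close to a Bayesian posterior, and if so under which prior. In fixed dimension, Fong and Yiu \cite{FY} prove a Bernstein--von Mises theorem for parametric martingale posteriors. For the Gaussian rule driven by the sample mean and covariance, Garelli, Leisen, Pratelli and Rigo \cite{GLPR} prove that the predictive distributions converge, and bound the speed. Explicit Gaussian laws are available in location and regression models \cite{ARD,Batt}. These results leave two points unsettled. All smooth priors share the same normal approximation, so this approximation does not identify a prior. Moreover, it fails in high dimension: a Wishart law is close to a Gaussian one only if $d^3=o(n)$ \cite{JL,BDER,RR}. We are not aware of any description of the martingale posterior of a covariance matrix outside the normal regime.

In this paper we answer the question for the Gaussian model with unknown mean and covariance. If $b$ synthetic observations are added per round, the Hellinger distance between the martingale posterior and an explicit normal--Wishart posterior is of order $\min(1,bd/n)$, with universal constants (Proposition \ref{main}). For $b=1$ the approximation thus tolerates $o(n^2)$ parameters, and it cannot be extended to $d\asymp n$ by changing the prior (Proposition \ref{noprior}). As a consequence we determine when credible intervals for three standard functionals have the right coverage (Proposition \ref{coverage}). The prior in question is Lebesgue measure on the natural parameter. The same prior works in general exponential families of fixed dimension, with an error $b/n$ in place of the usual $n^{-1/2}$ (Proposition \ref{general}).

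The proof replaces Bayesian steps by plug-in steps one at a time, as in Lindeberg's method. By an identity of Diaconis and Ylvisaker \cite{DY}, the error in one step is orthogonal to the sufficient statistic. We show that passing from the data to the parameter contracts such an error by a factor $b/k$, where $k$ is the current sample size, with no dependence on the dimension. For some one-dimensional families this can be read from the eigenvalues computed in \cite{DKS}; here it comes from two applications of the Poincar\'e inequality. The link between the flat prior and maximum likelihood point estimates is classical, see \cite{DY,Hartigan}.

\section{Setting of the problem}

\subsection{Predictive resampling in an exponential family}

Let $p_\theta(x)=\exp(\langle\theta,t(x)\rangle-A(\theta))$ be the densities of a minimal exponential family, whose natural parameter space $\Theta$ is an open subset of a Euclidean space of dimension $p$. The map $\nabla A$ is a diffeomorphism from $\Theta$ onto the interior $\CT$ of the convex hull of the support of $t$. We denote its inverse by $\theta(\cdot)$.

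Given data $x_1,\dots,x_n$ with $\tau_n=n^{-1}\sum_i t(x_i)\in\CT$, the maximum likelihood estimate is $\theta(\tau_n)$. For $k=n,n+b,n+2b,\dots$ set
\begin{equation}\label{recursion}
\tau_{k+b}=\frac{k\tau_k+\sum_{j=1}^b t(X_{k+j})}{k+b},\qquad X_{k+1},\dots,X_{k+b}\stackrel{iid}{\sim}p_{\theta(\tau_k)}\ \text{ given the past.}
\end{equation}
The \emph{martingale posterior} $\MP_{n,\tau}$ is the law of $\lim_k\theta(\tau_k)$ when $\tau_n=\tau$. Any paths that do not converge in $\Theta$ are assigned to a cemetery point. The dependence on $b$ is left implicit.

\subsection{The posterior under the flat prior}

Lebesgue measure on $\Theta$, used as a prior, gives the posterior
\[
\Pi_{k,\tau}(d\theta)\propto\exp\big(k\langle\theta,\tau\rangle-kA(\theta)\big)\,d\theta .
\]

\begin{proposition}[\cite{DY}]\label{DY}
For $k>0$ and $\tau\in\CT$, the measure $\Pi_{k,\tau}$ is proper and $\int\nabla A\,d\Pi_{k,\tau}=\tau$.
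\end{proposition}

For a batch $X=(X_1,\dots,X_b)$ write $p_\theta(X)=\prod_jp_\theta(X_j)$ and $t(X)=\sum_jt(X_j)$. The plug-in and Bayesian predictive densities at $(k,\tau)$ are
\[
\varphi(X)=p_{\theta(\tau)}(X),\qquad m(X)=\int p_\theta(X)\,\Pi_{k,\tau}(d\theta).
\]

\subsection{The Gaussian model}

For $\CN(\mu,\Sigma)$ on $\RE^d$ we take $t(x)=(x,-xx^\top/2)$ and $\theta=(\Omega\mu,\Omega)$, where $\Omega=\Sigma^{-1}$. The state $\tau_k$ is equivalent to the empirical mean and covariance $(\mu_k,\Sigma_k)$. Since $d\theta=\det(\Omega)\,d\mu\,d\Omega$, under $\Pi_{k,\tau_k}$ one has
\begin{equation}\label{NW}
\Omega\sim\CW_d\big(k+d+2,(k\Sigma_k)^{-1}\big),\qquad \mu\,|\,\Omega\sim\CN(\mu_k,\Sigma/k),
\end{equation}
where $\CW_d$ is the Wishart distribution (Appendix \ref{appW}).

An invertible affine transformation of the data acts linearly on $\theta$. It therefore commutes both with \eqref{recursion} and with the formation of $\Pi_{k,\tau}$. In particular, the distances studied below do not depend on $\tau$, and we may work in \emph{standard position}, where the current mean is $0$ and the current covariance is $I$.

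The recursion has a multiplicative form. Set
\[
R(\mu,\Sigma)=\begin{pmatrix}1&\mu^\top\\ \mu&\Sigma+\mu\mu^\top\end{pmatrix},\qquad R_k=R(\mu_k,\Sigma_k)=T_kT_k^\top,
\]
with $T_k$ the lower triangular Cholesky factor, and note that $\det R=\det\Sigma$. A synthetic observation, with a $1$ prepended, can be written as $T_k\tilde z$, where $\tilde z=(1,z^\top)^\top$ and $z\sim\CN(0,I)$. Hence
\begin{equation}\label{triangular}
R_{k+b}=T_k(I+\Xi_k)T_k^\top,\qquad \Xi_k=\frac1{k+b}\sum_{j=1}^b(\tilde z_{k+j}\tilde z_{k+j}^\top-I),
\end{equation}
where the $\Xi_k$ are independent and centred. Thus $T_k$ is a product of independent triangular matrices and $\log\det R_k$ is a sum of independent variables. Representations of this kind are used in \cite{BLR} for the random covariance of a deep linear network.

\medskip
{\bf Notation.} {\it We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $H^2/2\le\TV\le H$. Sums and products over $k$ run over $n,n+b,\dots$. The positive constants $c,C$ may change from line to line and are universal unless stated otherwise.}

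\section{Main results}

The location model $\CN(\theta,I)$ on $\RE^p$ indicates what to expect. There the increments in \eqref{recursion} are independent and Gaussian, so $\MP_{n,\tau}=\CN(\tau,\sigma^2I)$ with
\begin{equation}\label{sigma}
\frac1{n+b}\le\sigma^2=\sum_k\frac b{(k+b)^2}\le\frac1{n+b/2}.
\end{equation}
Since $\Pi_{n,\tau}=\CN(\tau,I/n)$, the Hellinger distance is of order $\min(1,b\sqrt p/n)$. With an unknown covariance one has $p\asymp d^2$, the increments are dependent, and neither law need be close to a Gaussian. Nevertheless the rate is the same.

\subsection{Distance from the flat-prior posterior}

\begin{proposition}\label{main}
There are universal constants $c,C,n_0$ such that, in the Gaussian model, for all $n\ge n_0$, $b\ge1$, $d\ge1$ and $\tau\in\CT$,
\[
c\min\Big(1,\frac{bd}n\Big)\le H(\MP_{n,\tau},\Pi_{n,\tau})\le C\min\Big(1,\frac{bd}n\Big).
\]
In particular, as $n\to\infty$, $\TV(\MP_{n,\tau},\Pi_{n,\tau})\to0$ if and only if $bd/n\to0$.
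\end{proposition}

\begin{remark}
The upper bound cannot be obtained by comparing the two synthetic sequences. Under both the plug-in and the Bayesian rule the standardized batches are independent, and for $bd/n$ small Lemma \ref{predictive} shows that the Hellinger affinity of the two sequences is at most $\exp(-cbd^2/n)$. For $b=1$ and $\sqrt n\ll d\ll n$ the sequences can thus be told apart with probability tending to one, while their limiting parameters are asymptotically indistinguishable.
\end{remark}

\subsection{The proportional regime}

When $d$ is proportional to $n$, a different prior does not help. For one data set a prior can always be tailored to a prescribed posterior, so the statement must involve two. Given a data set $x$ with mean $\mu_n$, let $x^{(t)}$ consist of the points $\mu_n+\sqrt t\,(x_i-\mu_n)$. Write $\MP(x)$ for the martingale posterior started from $x$.

\begin{proposition}\label{noprior}
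In the Gaussian model let $b=1$, $d<n$ and $d/n\to\gamma\in(0,1]$. There is $s=s(\gamma)>0$ with the following property. For any sequence of data sets $x$ with nonsingular empirical covariance, and any sequence of $\sigma$-finite priors whose posteriors $\Lambda(\cdot)$ below are proper,
\[
\liminf_{n\to\infty}\ \max_{t\in\{1,\,1+s/n\}}\TV\big(\MP(x^{(t)}),\Lambda(x^{(t)})\big)>0 .
\]
\end{proposition}

The obstruction is explicit. With $\rho=\gamma/(1+\gamma)$, the martingale posterior understates the variance of $\tr(\Sigma_n\Omega)$ by the factor $1-\rho/2+\rho^2/3$.

\subsection{Coverage of credible intervals}

Proposition \ref{main} reduces questions about $\MP_{n,\tau}$ to computations with \eqref{NW}. Let $\Phi$ be the standard normal distribution function and let $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

\begin{proposition}\label{coverage}
Let the data be i.i.d.\ nondegenerate Gaussian vectors, let $v\neq0$ be deterministic, and assume $bd/n\to0$. The equal-tailed martingale posterior interval of level $1-\alpha$ has coverage $\Phi(\delta_n+z_\alpha)-\Phi(\delta_n-z_\alpha)+o(1)$, where
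\[
\delta_n=0\ \text{ for } v^\top\Sigma v,\qquad \delta_n=\sqrt{2d^2/n}\ \text{ for } v^\top\Omega v,\qquad \delta_n=\sqrt{d^3/(2n)}\ \text{ for }\log\det\Sigma .
\]
\end{proposition}

In this regime, intervals for a variance are always asymptotically valid. Those for a diagonal entry of the precision are valid exactly when $d=o(n^{1/2})$, and those for the entropy exactly when $d=o(n^{1/3})$. Far above these thresholds the coverage tends to zero.

\subsection{General exponential families}

\begin{proposition}\label{general}
Consider a fixed exponential family such that $\int\|\nabla^2A\|\,d\Pi_{k_0,\tau_0}<\infty$ for some $(k_0,\tau_0)$. For every compact $B\subset\CT$ there is $C_B$ such that
\[
\TV(\MP_{n,\tau},\Pi_{n,\tau})\le C_B\,b/n\qquad\text{for all }\tau\in B\text{ and } n,b\ge1 .
\]
\end{proposition}

\begin{remark}
For $b=o(\sqrt n)$ this accuracy identifies the prior. If a prior has a bounded positive $C^2$ density $w$, its posterior has density $1+\langle\nabla\log w(\hat\theta),\theta-\hat\theta\rangle+O(|\theta-\hat\theta|^2+1/n)$ with respect to $\Pi_{n,\tau}$, where $\hat\theta=\theta(\tau)$. Its distance from $\MP_{n,\tau}$ is then of order $n^{-1/2}$ wherever $\nabla w(\hat\theta)\ne0$.
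\end{remark}

\section{Proofs}

The standard facts (W1)--(W2) and (I1)--(I4) are collected in the appendices.

\subsection{Replacing one step at a time}

Let $\Pi'_{k,\tau}$ be the average of $\Pi_{k+b,\tau'}$, where $\tau'=(k\tau+t(X))/(k+b)$ and $X\sim\varphi$. By Bayes' formula,
\begin{equation}\label{defg}
\Pi'_{k,\tau}=(1+g)\,\Pi_{k,\tau},\qquad g(\theta)=\E_\theta[h(X)],\qquad h=\varphi/m-1 .
\end{equation}

\begin{lemma}\label{replace}
Let $\tau_n\in B\subset\CT$ and let $\zeta$ be the first $k$ with $\tau_k\notin B$. Assume that $\tau_k$ converges in $\CT$ almost surely on $\{\zeta=\infty\}$. Then
\[
\TV(\MP_{n,\tau_n},\Pi_{n,\tau_n})\le P(\zeta<\infty)+\sum_k\sup_{\tau\in B}H(\Pi_{k,\tau},\Pi'_{k,\tau}).
\]
If $B=\CT$, the same bound holds for $H(\MP_{n,\tau_n},\Pi_{n,\tau_n})$.
\end{lemma}

\begin{proof}
Set $\Gamma_k=\E[\Pi_{k\wedge\zeta,\tau_{k\wedge\zeta}}]$, so that $\Gamma_n=\Pi_{n,\tau_n}$. Conditioning on the past at time $k$ and using the convexity of $H^2$ gives $H(\Gamma_k,\Gamma_{k+b})\le\sup_{\tau\in B}H(\Pi_{k,\tau},\Pi'_{k,\tau})$. If $\tau_k\to\tau_\infty\in\CT$, strict convexity of $A$ implies that $\Pi_{k,\tau_k}$ converges weakly to the point mass at $\theta(\tau_\infty)$. Hence $\Gamma_k$ converges weakly to a law within total variation $P(\zeta<\infty)$ of $\MP_{n,\tau_n}$. The triangle inequality and the lower semicontinuity of $H$ conclude the proof.
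\end{proof}

The next lemma is the contraction estimate. Fix $k\ge b$ and $\tau$, drop them from the notation, and set $\chi^2=\int h^2m$.

\begin{lemma}\label{contraction}
Assume $\chi\le1$. Let $K\subset\Theta$ be open and convex, and let $\kappa\ge1$, $0\le\lambda\le k/(4\kappa)$ and $\eta\le1/2$ be such that:
\begin{itemize}
\item[(A)] $\kappa^{-1}I\preceq\nabla^2A\preceq\kappa I$ on $K$;
\item[(B)] for every $\theta\in K$ and every symmetric operator $G$ there is a vector $v$ with $|v|^2\le\lambda|G|^2$ and $\Var_\theta(\langle u,Gu\rangle-\langle v,u\rangle)\le\kappa|G|^2$, where $u=t(X_1)-\nabla A(\theta)$;
\item[(C)] $\int_{K^c}(1+\|\nabla^2A\|)\,d\Pi\le\eta$.
\end{itemize}
Then $H^2(\Pi,\Pi')\le16\kappa^4(b/k)^2\chi^2+13\kappa\sqrt\eta$.
\end{lemma}

\begin{proof}
The function $(1+g)e^{bA}$ is the Laplace transform of a positive measure and is finite almost everywhere on $\Theta$. By convexity it is finite on all of $\Theta$, so it is smooth and can be differentiated under the integral. With $S=t(X)-b\nabla A(\theta)$,
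\[
\nabla g=\E_\theta[hS],\qquad\nabla^2g=\E_\theta[h\,(SS^\top-b\nabla^2A)].
\]
Let $N(\theta)^2=\E_\theta[h^2]$. Then
\begin{equation}\label{crude}
\int N^2d\Pi=\chi^2,\qquad|g|\le N,\qquad|\nabla g|^2\le b\|\nabla^2A\|N^2 .
\end{equation}

\emph{Both $g$ and $\nabla g$ are centred.} First, $\int g\,d\Pi=\int(\varphi-m)=0$. By (A), (C) and Cauchy--Schwarz, $S$ and $hS$ are integrable under the Bayesian joint law of $(\theta,X)$. Proposition \ref{DY} at $(k+b,\tau')$ gives $\E[S|X]=\frac k{k+b}(t(X)-b\tau)$. The same proposition at $(k,\tau)$ shows that $t(X)$ has mean $b\tau$ under $m$, as it does under $\varphi$. Therefore
\[
\int\nabla g\,d\Pi=\frac k{k+b}\int(t(X)-b\tau)(\varphi-m)=0 .
\]
Write $\E_K$ for expectation under $\Pi$ conditioned on $K$. Since $\Pi(K)\ge1/2$, the two identities, \eqref{crude} and (C) yield
\begin{equation}\label{tails}
\int_{K^c}|g|\,d\Pi\le\sqrt\eta,\qquad(\E_Kg)^2\le4\eta,\qquad|\E_K\nabla g|^2\le4b\eta,\qquad\E_KN^2\le2\chi^2 .
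\end{equation}

\emph{The Hessian.} Let $\theta\in K$, take $G,v$ as in (B), and write $S=\sum_ju_j$ with independent centred summands. Then
\[
\langle S,GS\rangle-b\tr(G\nabla^2A)-\langle v,S\rangle=\sum_j\big(\langle u_j,Gu_j\rangle-\tr(G\nabla^2A)-\langle v,u_j\rangle\big)+2\sum_{i<j}\langle u_i,Gu_j\rangle .
\]
The terms on the right are centred and uncorrelated. Their sum has second moment at most $(b\kappa+2b(b-1)\kappa^2)|G|^2\le2\kappa^2b^2|G|^2$. Hence $\langle\nabla^2g,G\rangle\le(\sqrt2\kappa bN+\sqrt\lambda|\nabla g|)|G|$, and so
\[
|\nabla^2g|^2\le4\kappa^2b^2N^2+2\lambda|\nabla g|^2\quad\text{on }K .
\]

\emph{Two Poincar\'e inequalities.} By (A) and (I2), $\Var_Kf\le(\kappa/k)\E_K|\nabla f|^2$. Applied to the coordinates of $\nabla g$, this gives
\[
\E_K|\nabla g|^2\le4b\eta+\frac\kappa k\big(8\kappa^2b^2\chi^2+2\lambda\E_K|\nabla g|^2\big).
\]
The left side is finite by \eqref{crude}, and $2\kappa\lambda/k\le1/2$. Thus $\E_K|\nabla g|^2\le8b\eta+16\kappa^3b^2\chi^2/k$. Applying the inequality to $g$ itself,
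\[
\E_Kg^2\le4\eta+8\kappa\eta+16\kappa^4b^2\chi^2/k^2 .
\]
To finish, use $(\sqrt{1+g}-1)^2\le\min(g^2,|g|)$ and the first bound in \eqref{tails}.
\end{proof}

\subsection{The Gaussian predictive densities}

In standard position $X$ is a $d\times b$ matrix, with independent standard normal entries under $\varphi$. Put
\[
\eps=bd/k,\qquad r=b\wedge d,\qquad q=b\vee d,\qquad s_*=b+d+2,\qquad Y=X(I+\one\one^\top/k)^{-1/2},
\]
where $\one\in\RE^b$ is the vector of ones. By \eqref{NW}, under $m$ the matrix $Y$ has the law of $\Omega^{-1/2}Z$, with $Z$ standard Gaussian and independent of $k\Omega\sim\CW_d(k+d+2,I)$. Integrating out $\Omega$, its density is proportional to
\begin{equation}\label{matrixt}
\det(I+YY^\top/k)^{-(k+s_*)/2}.
\end{equation}
The covariance after the update is $(kI+YY^\top)/(k+b)$, and $|X|^2=|Y|^2+|X\one|^2/(k+b)$. Let $s_1,\dots,s_r$ be the squared singular values of $Y$, and let $\Xi$ be built from the columns of $X$ as in \eqref{triangular}. Then $\ell=\log(\varphi/m)$ has the two expressions
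\begin{align}
\ell&=\mathrm{const}+\tfrac12(k+s_*)\log\det(I+\Xi)-\tfrac12|X|^2\label{ell1}\\
&=\mathrm{const}+\sum_{i=1}^rf(s_i)-Q,\label{ell2}
\end{align}
where
\[
f(s)=\frac{k+s_*}2\log\Big(1+\frac sk\Big)-\frac s2,\qquad f'(s)=\frac{s_*-s}{2(k+s)},\qquad Q=\frac{|X\one|^2}{2(k+b)} .
\]

\begin{lemma}\label{predictive}
There is $c_0>0$ such that, if $\eps\le c_0$,
\[
c\eps^2\le H^2(\varphi,m)\le\chi^2\le C\eps^2\qquad\text{and}\qquad\Var_\varphi(\ell)\le C\eps^2 .
\]
\end{lemma}

\begin{proof}
Expectations and $L^j$ norms refer to $\varphi$. The inequality $H^2\le\chi^2$ always holds.

\emph{Singular values.} Let $U=1+r^{-1/2}\max_i|\sqrt{s_i}-\sqrt q|$. Since $s_*-q\le3r$,
\begin{equation}\label{Ubounds}
s_i\le qU^2,\qquad|s_i-s_*|\le3\sqrt{bd}\,U^2 .
\end{equation}
One has $\|Y-X\|\le(b/k)|X\one|/\sqrt b$, and $X\one/\sqrt b\sim\CN(0,I_d)$ under $\varphi$. By (I4), every fixed moment of $U$ under $\varphi$ is bounded by a universal constant.

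We claim that the event $E=\{U\le\eps^{-1/3}\}$ satisfies $m(E^c)\le C\eps^2$. The density \eqref{matrixt} is unchanged by transposing $Y$ and exchanging $b$ and $d$, so we may assume $r=d$. Let $y=c_1\eps^{-1/3}$ with $c_1$ small, and note that $(\sqrt q+\sqrt r+y)/\sqrt k\le C\eps^{1/6}$. By (I4), outside an event of probability $4e^{-y^2/2}$, the singular values of $Z$ are within $\sqrt r+y$ of $\sqrt q$, and those of $\Omega^{-1/2}$ are within $C(\sqrt r+y)/\sqrt k$ of $1$. In that case $U\le C(1+y)\le\eps^{-1/3}$, which proves the claim.

\emph{Moments of $\ell$.} The map $X\mapsto Y$ is a contraction. By (I4) and \eqref{Ubounds},
\begin{equation}\label{gradient}
\Big|\nabla_X\sum_if(s_i)\Big|^2\le\sum_i4s_if'(s_i)^2\le9\eps^2U^6 .
\end{equation}
Moreover $Q$ is $b/(2(k+b))$ times a $\chi^2_d$ variable, so $\|Q-\E Q\|_{L^4}\le C\eps$ and $\E e^{4|Q-\E Q|}\le C$. Hence (I3) gives $\|\ell-\E\ell\|_{L^4}\le C\eps$, and in particular the variance bound.

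\emph{Upper bound.} Define $\tilde\ell$ by projecting each $\sqrt{s_i}$ in \eqref{ell2} onto the interval with centre $\sqrt q$ and radius $(\eps^{-1/3}-1)\sqrt r$. This interval contains $\sqrt{s_*}$, and $f$ increases up to $s_*$ and decreases afterwards. So $\tilde\ell\ge\ell$, with equality on $E$. The truncated sum still obeys \eqref{gradient}, and the same computation with $\eps^{-1/3}$ in place of $U$ shows that it is $3$-Lipschitz. By (I3) and Cauchy--Schwarz, $W=\tilde\ell-\E\tilde\ell$ satisfies $\|W\|_{L^4}\le C\eps$ and $\E e^{2|W|}\le C$. Therefore $\E e^{\pm W}\le1+\E[W^2e^{|W|}]\le1+C\eps^2$, and
\[
(1+\chi^2)\,m(E)=\E[e^\ell]\,\E[e^{-\ell}1_E]\le\E[e^{W}]\,\E[e^{-W}]\le1+C\eps^2 .
\]
With the claim, this gives $\chi^2\le C\eps^2$.

\emph{Lower bound.} Write $f(s)=-(s-s_*)^2/(4(k+s_*))+f_0(s)$, so that $|f_0'(s)|\le(s-s_*)^2/(2k^2)$. As in \eqref{gradient}, the gradient of $\sum_if_0(s_i)$ has norm at most $9\eps^2U^5$. This sum thus has standard deviation at most $C\eps^2$. The rest of $\ell$ is $-\tr((YY^\top)^2)/(4(k+s_*))$ plus a polynomial of degree two in $X$.

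After a rotation of its columns, $Y$ has independent entries of variance at least $1/2$. In the underlying standard Gaussian variables, $\tr((YY^\top)^2)$ is then a sum of $b^2d^2$ monomials of degree four, counted with repetition, each with coefficient at least $1/4$. Its Hermite component of degree four has second moment at least $b^2d^2/16$. Since $s_*\le k$, the standard deviation of $\ell$ is at least $\eps/32-C\eps^2\ge c\eps$.

Let $\ell'$ be an independent copy of $\ell$. The Paley--Zygmund inequality and the $L^4$ bound give $P(|\ell-\ell'|\ge2c\eps)\ge2c$, hence $P(|\ell|\ge c\eps)\ge c$. It follows that $H^2(\varphi,m)=\E(1-e^{-\ell/2})^2\ge c\eps^2$.
\end{proof}

From now on $c_0$ is decreased whenever necessary.

\begin{lemma}\label{check}
If $d\le c_0k$, the Gaussian model in standard position satisfies (A)--(C) with $\kappa=C$, $\lambda=Cd$ and $\eta=Ce^{-ck}$.
\end{lemma}

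\begin{proof}
Take $K=\{I/2\prec\Omega\prec2I,\ |\Omega\mu|<1\}$, which is convex in $\theta$. The quadratic form $\nabla^2A(\theta)$ evaluated at $(a,B)$ equals
\begin{equation}\label{hessian}
\Var_\theta\big(\langle a,X_1\rangle-\tfrac12\langle X_1,BX_1\rangle\big)=|\Sigma^{1/2}(a-B\mu)|^2+\tfrac12|\Sigma^{1/2}B\Sigma^{1/2}|^2 .
\end{equation}
Since $|\mu|\le2$ on $K$, (A) follows.

For (B), write $X_1=\mu+\Sigma^{1/2}z$. Then $u=Lu_0$, where $u_0=(z,(zz^\top-I)/\sqrt2)$ has identity covariance and $LL^\top=\nabla^2A$. By (A) it is enough to treat $u_0$. The coordinates of $u_0$ span the Hermite polynomials of degrees one and two. Let $\langle v,u_0\rangle$ be the projection of $\langle u_0,Gu_0\rangle$ on this span. Up to a constant, what remains are the components of degrees three and four. Their coefficient tensors are fixed multiples of symmetrized blocks of $G$, so their variance is at most $C|G|^2$. By Wick's formula, $v$ is a fixed linear combination of a block of $G$ and of partial traces of blocks of $G$ over one pair of indices. Such a partial trace increases the Frobenius norm by at most $\sqrt d$, so $|v|^2\le Cd|G|^2$.

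For (C), \eqref{NW} and (I4) give $\Pi(K^c)\le Ce^{-ck}$. By \eqref{hessian}, $\|\nabla^2A\|\le C(1+\tr\Sigma+|\mu|^2)^2$, which has second moment at most $Cd^4$ by (W1). Now apply Cauchy--Schwarz.
\end{proof}

\subsection{A separating statistic}

Let
\[
\CD=\tr R-\log\det R-(d+1)=2\,\mathrm{KL}\big(\CN(\mu,\Sigma)\,\|\,\CN(0,I)\big).
\]
We write $\MP$ and $\Pi$ for $\MP_{n,\tau}$ and $\Pi_{n,\tau}$ in standard position.

\begin{lemma}\label{statistic}
In the Gaussian model $\tau_k$ converges in $\CT$ almost surely. If $bd\le c_0n$, then
\[
\E_\Pi\CD-\E_\MP\CD\ge c\,\frac{bd^2}{n^2},\qquad\Var_\Pi\CD+\Var_\MP\CD\le C\,\frac{d^2}{n^2}.
\]
\end{lemma}

\begin{proof}
By the Markov property and affine invariance, it is enough to prove convergence when $bd\le c_0n$. From \eqref{triangular},
\begin{equation}\label{increments}
\CD(R_{k+b})-\CD(R_k)=\tr\big((T_k^\top T_k-I)\Xi_k\big)+\xi_k,\qquad\xi_k=\tr\Xi_k-\log\det(I+\Xi_k)\ge0 .
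\end{equation}

\emph{The martingale part.} Put $w_k=b/(k+b)^2$, so that $\sum_kw_k\le1/n$. For symmetric $B$ one has $\Var(\tilde z^\top B\tilde z)\le2|B|^2$. Hence the increments of the martingales $\tr R_k$ and $R_k$ both have conditional second moment at most $2w_k(\tr R_k)^2$. It follows that $\E(\tr R_k)^2\le e^{2/n}(d+1)^2$, and then that $\E|R_k-I|^2\le Cd^2/n$. In particular $R_k$ converges. Since $|T_k^\top T_k-I|=|R_k-I|$, the first terms on the right of \eqref{increments} are martingale differences with total variance at most $\sum_k2w_k\E|R_k-I|^2\le Cd^2/n^2$.

\emph{The means.} Let $m_k$ be the Bayesian predictive density and $\bar\CD_k$ the posterior mean of $\CD$, both at time $k$ in standard position. By Proposition \ref{DY}, $\bar\CD_k$ is the mean of $-\log\det\Sigma$, which tends to $0$ by (W1). Conditioning on one batch and using affine invariance gives $\bar\CD_k=\E_{m_k}\xi_k+\bar\CD_{k+b}$. Hence $\E_\Pi\CD=\sum_k\E_{m_k}\xi_k$.

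The variables $\tr\Xi$ and $|X|^2$ have the same means under $\varphi$ and $m_k$. Thus \eqref{ell1}, (I1) and Lemma \ref{predictive} give
\begin{equation}\label{gap}
\E_{m_k}\xi_k-\E_\varphi\xi_k=\frac2{k+s_*}\int(\varphi-m_k)\log\frac\varphi{m_k}\ge\frac{4H^2(\varphi,m_k)}{k+s_*}\ge c\,\frac{b^2d^2}{k^3}.
\end{equation}
In particular $\sum_k\E_\varphi\xi_k<\infty$. By \eqref{increments}, $\CD(R_k)$ has a finite limit, so $\lim_kR_k$ is nonsingular and $\E_\MP\CD=\sum_k\E_\varphi\xi_k$. Summing \eqref{gap} gives the first inequality.

\emph{The variances.} By \eqref{ell1},
\[
\xi_k=\mathrm{const}-\frac{2\ell}{k+s_*}+\frac{(d+2)|X|^2}{(k+b)(k+s_*)},
\]
so $\Var_\varphi\xi_k\le C(b^2d^2+bd^3)/k^4$. The $\xi_k$ are independent, and their variances sum to at most $C(b+d)d^2/n^3$. Together with the martingale part, this bounds $\Var_\MP\CD$.

As a function of $\theta$, the statistic $\CD$ has gradient $2\nabla^2A(\theta)(\theta-\hat\theta)$, where $\hat\theta=(0,I)$. Therefore (I2), \eqref{hessian} and (W2) give
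\[
\Var_\Pi\CD\le\frac4n\E_\Pi\Big[\mu^\top\Sigma\mu+\frac12|\Sigma-I|^2\Big]\le C\frac{d^2}{n^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{main}}

For the upper bound we may assume $bd\le c_0n$, since $H\le\sqrt2$. Lemmas \ref{contraction}, \ref{predictive} and \ref{check}, with affine invariance, give for all $k\ge n$ and all $\tau$
\[
H(\Pi_{k,\tau},\Pi'_{k,\tau})\le C\,\frac bk\cdot\frac{bd}k+Ce^{-ck}\le C\,\frac{b^2d}{k^2}.
\]
Since $\sum_kk^{-2}\le2/(bn)$, Lemma \ref{replace} with $B=\CT$ yields $H(\MP,\Pi)\le Cbd/n$.

For the lower bound there are three cases. If $bd\le c_0n$, Lemma \ref{statistic} and \eqref{hellmean} give $H^2(\MP,\Pi)\ge c(bd/n)^2$.

If $b\le c_0n<bd$, keep only the first $d'=\lfloor c_0n/b\rfloor$ coordinates of the data. They evolve according to \eqref{recursion} in dimension $d'$. By (W2), the corresponding marginal of \eqref{NW} is again \eqref{NW} in dimension $d'$. Taking marginals does not increase $H$, and $c_0/2\le bd'/n\le c_0$, so the first case gives $H\ge c$.

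If $b>c_0n$, consider the first coordinate $\mu^{(1)}$ of the mean. Since $\E(\Sigma_k)_{11}\le1$, \eqref{sigma} gives $\E_\MP[n(\mu^{(1)})^2]\le(1+c_0/2)^{-1}\le1-c_0/4$. Under $\Pi$, the law of $\sqrt n\mu^{(1)}$ does not depend on $d$ and tends to $\CN(0,1)$. Hence there are universal $a$ and $n_0$ such that $\E_\Pi[a\wedge n(\mu^{(1)})^2]\ge1-c_0/8$ for $n\ge n_0$. Then $H\ge\TV\ge c_0/(8a)$. \qed

\subsection{Proof of Proposition \ref{noprior}}

We may assume that $x$ is in standard position. Let $F=n\tr(\Omega)/2$ and recall that $\rho=\gamma/(1+\gamma)$.

\begin{lemma}\label{trace}
Under $\MP(x)$ one has $\E F\sim d(n+d)/2$ and $\Var(F)/\E F\to1-\rho/2+\rho^2/3<1$.
\end{lemma}

\begin{proof}
For $b=1$, $\Sigma_{k+1}=\frac k{k+1}\Sigma_k^{1/2}(I+zz^\top/(k+1))\Sigma_k^{1/2}$ with $z$ standard Gaussian. Hence $\Omega_k=\Sigma_k^{-1}$ satisfies
\[
\Omega_{k+1}=(1+1/k)\,\Omega_k^{1/2}(I-\beta_k\omega\omega^\top)\Omega_k^{1/2},\qquad\beta_k=\frac{|z|^2}{k+1+|z|^2},
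\]
where $\omega$ is uniform on the sphere and independent of $\beta_k$. Set $e_k=\E\beta_k/d$ and $v_k=\Var(\beta_k)/(\E\beta_k)^2$. As a function of $|z|^2$, $\beta_k$ has second derivative at most $2/k^2$ in absolute value. Expanding at $|z|^2=d$ gives, uniformly in $k\ge n$,
\begin{equation}\label{ev}
e_k=\frac1{k+d}+O(k^{-2}),\qquad d\,v_k=\frac{2k^2}{(k+d)^2}+o(1).
\end{equation}

Let $a_k=\tr\Omega_k$, $a_k^+=a_k^2+2\tr\Omega_k^2$ and $a_k^-=a_k^2-\tr\Omega_k^2$. The average of $(\omega^\top\Omega_k\omega)^2$ over $\omega$ is $a_k^+/(d(d+2))$. In conditional mean, one step therefore multiplies $a_k$ by $(1+1/k)(1-e_k)$, and it multiplies $a_k^-$ and $a_k^+$ by
\[
(1+1/k)^2(1-2e_k)\qquad\text{and}\qquad(1+1/k)^2\Big(1-2e_k+\frac{3\E\beta_k^2}{d(d+2)}\Big).
\]
So $a_k/\E a_k$ is a martingale bounded in $L^2$. By \eqref{ev} its normalization satisfies $\E a_\infty\sim d(n+d)/n$, which is the first claim.

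Put $y_k=e_k^2/(1-e_k)^2$ and $y=\sum_ky_k$. Since $3a_k^2=a_k^++2a_k^-$,
\[
\frac{\E a_\infty^2}{(\E a_\infty)^2}=\frac{d+2}{3d}\prod_k\Big(1+y_k\Big(\frac{3d(1+v_k)}{d+2}-1\Big)\Big)+\frac{2(d-1)}{3d}\prod_k(1-y_k).
\]
Up to errors $O(n^{-3})$, with constants depending on $\gamma$, the two products equal $1+2y+2y^2-6y/d+3\sum_ky_kv_k$ and $1-y+y^2/2$. Consequently
\[
\frac{\Var(a_\infty)}{(\E a_\infty)^2}=y^2+\sum_ky_kv_k+O(n^{-3}).
\]
By \eqref{ev}, $d\cdot y\to\rho$ and $d^2\sum_ky_kv_k\to\int_0^\rho2(1-u)^2du$. Thus $d^2\Var(F)/(\E F)^2\to2\rho-\rho^2+2\rho^3/3$. It remains to multiply by $\E F/d^2\to1/(2\rho)$.
\end{proof}

Let $\bar F$ be the mean of $F$ under $\MP(x)$, and set $V=(F-\bar F)/\bar F^{1/2}$ and $t=1+s/n$. Then $(t-1)\bar F^{1/2}\to\delta:=s\sqrt{\gamma(1+\gamma)/2}$. Suppose that both distances in the statement tend to zero along a subsequence. Passing to a further subsequence, the law of $V$ under $\MP(x)$ converges to some $\nu$, whose variance is at most $1-\rho/2+\rho^2/3$. By affine invariance, replacing $x$ with $x^{(t)}$ divides $\Omega$ by $t$ under the martingale posterior. So the law of $V$ under $\MP(x^{(t)})$ converges to $\nu$ translated by $-\delta$. The same two limits hold under $\Lambda(x)$ and $\Lambda(x^{(t)})$.

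For every prior, the density of $\Lambda(x^{(t)})$ with respect to $\Lambda(x)$ is proportional to $e^{-(t-1)F}$. Testing against continuous $\psi$ with compact support, we find
\[
\int\psi(v-\delta)\,\nu(dv)=C_*\int\psi(v)e^{-\delta v}\,\nu(dv).
\]
Here the normalizing constants converge to some $C_*\in(0,\infty)$, as one sees by choosing a $\psi$ for which both integrals are positive. The identity says that $e^{(v-v_0)^2/2}\nu(dv)$ is $\delta$-periodic for a suitable $v_0$. Hence $\nu$ is a mixture of laws supported on translates of $\delta\mathbb Z$, with weights proportional to $e^{-(v-v_0)^2/2}$. By convergence of Riemann sums, the variances of these laws tend to $1$ as $\delta\to0$, uniformly in $v_0$ and in the translate. The variance of $\nu$ is at least their infimum. If $s$ is small enough in terms of $\gamma$, this is a contradiction. \qed

\subsection{Proof of Proposition \ref{coverage}}

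By Proposition \ref{main}, quantiles under $\MP_{n,\tau}$ are quantiles under $\Pi_{n,\tau}$ at levels changed by $o(1)$, uniformly in the data. Let $S_n=n\Sigma_n$, whose sampling law is $\CW_d(n-1,\Sigma)$. By \eqref{NW} and (W1), the three functionals have pivots with the following laws, the factors in each product being independent.
\[
\begin{array}{c|c|c}
\text{pivot}&\text{posterior law}&\text{sampling law}\\ \hline
v^\top S_nv/v^\top\Sigma v&\chi^2_{n+3}&\chi^2_{n-1}\\
v^\top\Omega v/v^\top S_n^{-1}v&\chi^2_{n+d+2}&\chi^2_{n-d}\\
\det(S_n\Omega)&\prod_{i=1}^d\chi^2_{n+d+3-i}&\prod_{i=1}^d\chi^2_{n-i}
\end{array}
\]
Since $d=o(n)$, the logarithms of the pivots are asymptotically normal. In both columns their variances are asymptotic to $2/n$, $2/n$ and $2d/n$. The differences between the means in the two columns are asymptotic to $4/n$, $(2d+2)/n$ and $d(d+3)/n$. Dividing by the standard deviations gives $\delta_n(1+o(1))+o(1)$, and the formula follows. \qed

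\subsection{Proof of Proposition \ref{general}}

Constants now depend on the family and on $B$, and we may assume $b\le cn$. Let $B'\subset\CT$ be a compact neighbourhood of $B$. The process $\tau_k$, stopped on leaving $B'$, is a martingale with total variance at most $C/n$. It converges, and by Doob's inequality it leaves $B'$ with probability at most $C/n$. By Lemma \ref{replace}, it suffices to show that $H(\Pi_{k,\tau},\Pi'_{k,\tau})\le Cb^2/k^2$ for $\tau\in B'$.

Let $\hat\theta=\theta(\tau)$ and $u=\theta-\hat\theta$. Take $K=\{|u|<r_0\}$, where $r_0$ is so small that the closed $2r_0$-neighbourhood of $\theta(B')$ lies in $\Theta$. Conditions (A) and (B), with $\lambda=0$, hold by compactness. The convex function $\Psi(u)=A(\hat\theta+u)-A(\hat\theta)-\langle u,\tau\rangle$ is comparable to $|u|^2$ on $K$, and hence is at least $c|u|$ outside $K$. The density of $\Pi_{k,\tau}$ is therefore comparable to $k^{p/2}e^{-k\Psi}$. Since $e^{-k_0\Psi}$ is at most $Ce^{C|u|}$ times the density of $\Pi_{k_0,\tau_0}$, condition (C) holds with $\eta=Ce^{-ck}$. By Lemma \ref{contraction}, it remains to prove $\chi^2\le Cb^2/k^2$.

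Restricting the integral that defines $m$ to $\{|u|\le k^{-1/2}\}$ and applying Jensen's inequality gives $m\ge c\varphi$. Hence $\chi^2\le CH^2(\varphi,m)$. Let $m_K$ be the mixture of the $p_\theta$ under $\Pi_{k,\tau}$ conditioned on $K$, and let $u,u'$ be independent draws of $\theta-\hat\theta$ from this conditional law. Since $\TV(m,m_K)\le\eta$,
\[
\chi^2\le C\eta+C\Big(\int\frac{m_K^2}\varphi-1\Big)=C\eta+C\big(\E e^{bJ}-1\big),
\]
where $J=A(\hat\theta+u+u')-A(\hat\theta+u)-A(\hat\theta+u')+A(\hat\theta)$. One has $|J|\le C|u||u'|$ and
\[
J=\nabla^2A(\hat\theta)[u,u']+\tfrac12\nabla^3A(\hat\theta)[u,u',u+u']+O(|u|^4+|u'|^4).
\]
Moreover $\E e^{ck|u|^2}\le C$, and $|\E u|\le C/k$ because $|\Psi(u)-\Psi(-u)|\le C|u|^3$ on $K$. Thus $|\E J|\le C/k^2$, and
\[
\E e^{bJ}-1\le b\,\E J+b^2\,\E[J^2e^{b|J|}]\le Cb^2/k^2 .
\]
This completes the proof. \qed

\appendix

\section{Wishart distribution}\label{appW}

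The law $\CW_d(\nu,\Sigma)$ is that of $\sum_{i=1}^\nu Z_iZ_i^\top$, with independent $Z_i\sim\CN(0,\Sigma)$. Let $W\sim\CW_d(\nu,I)$ with $\nu\ge d$. The following facts can be found in \cite{GN}.
\begin{itemize}
\item[(W1)] For a unit vector $v$, $v^\top Wv\sim\chi^2_\nu$ and $1/(v^\top W^{-1}v)\sim\chi^2_{\nu-d+1}$. The determinant of $W$ is a product of independent $\chi^2_{\nu-i+1}$ variables, $i=1,\dots,d$.
\item[(W2)] The inverse of the leading $d'\times d'$ block of $W^{-1}$ has law $\CW_{d'}(\nu-d+d',I)$. If $\nu>d+3$,
\[
\E W^{-1}=\frac I{\nu-d-1},\qquad\E W^{-2}=\frac{(\nu-1)I}{(\nu-d)(\nu-d-1)(\nu-d-3)}.
\]
\end{itemize}

\section{Some standard inequalities}

\begin{itemize}
\item[(I1)] $H^2$ is jointly convex, weakly lower semicontinuous, and at most the Kullback--Leibler divergence. If the means of a statistic under $P$ and $Q$ differ by $\Delta$ and its variances are $V_P,V_Q$, then
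\begin{equation}\label{hellmean}
H^2(P,Q)\ge\frac{\Delta^2}{\Delta^2+2V_P+2V_Q}.
\end{equation}
To see this, centre the statistic at the midpoint of the means and apply Cauchy--Schwarz to $dP-dQ=(\sqrt{dP}-\sqrt{dQ})(\sqrt{dP}+\sqrt{dQ})$.
\item[(I2)] (Brascamp--Lieb \cite{BL}.) For a probability density $e^{-\Psi}$ on an open convex set, with $\nabla^2\Psi\succ0$, and a smooth square integrable $f$, one has $\Var f\le\E\langle\nabla f,(\nabla^2\Psi)^{-1}\nabla f\rangle$.
\item[(I3)] (\cite{Pisier}.) For a locally Lipschitz function $f$ of a standard Gaussian vector and $j=2,4$, one has $\E|f-\E f|^j\le C\,\E|\nabla f|^j$. If $f$ is $L$-Lipschitz, then $\E e^{a(f-\E f)}\le e^{Ca^2L^2}$ for all real $a$.
\item[(I4)] (\cite{DS}.) If $r\le q$, all singular values of an $r\times q$ standard Gaussian matrix lie within $\sqrt r+y$ of $\sqrt q$ with probability at least $1-2e^{-y^2/2}$. By Mirsky's inequality, the vector of ordered singular values is a $1$-Lipschitz function of the matrix in Frobenius norm.
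\end{itemize}

\begin{thebibliography}{99}

\bibitem{ARD} D. Agnoletto, T. Rigon, D. B. Dunson. Martingale posteriors for flexible regression via recursive least squares. arXiv:2611.14719, 2026.

\bibitem{BS} D. Barzilai, O. Shamir. When models don't collapse: on the consistency of iterative MLE. arXiv:2505.19046, 2025.

\bibitem{BLR} F. Bassetti, L. Ladelli, P. Rotondo. Proportional infinite-width infinite-depth limit for deep linear neural networks. arXiv preprint, 2024.

\bibitem{Batt} L. Battaglia, S. Cortinovis, C. Holmes, D. T. Frazier, J. Jewson. Variational predictive resampling. arXiv:2605.11168, 2026.

\bibitem{BL} H. J. Brascamp, E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 1976.

\bibitem{BDER} S. Bubeck, J. Ding, R. Eldan, M. Z. R\'acz. Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49, 2016.

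\bibitem{DS} K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces} I, 2001.

\bibitem{DD} A. Dey, D. Donoho. Universality of the $\pi^2/6$ pathway in avoiding model collapse. arXiv:2410.22812, 2024.

\bibitem{DKS} P. Diaconis, K. Khare, L. Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. \emph{Statist. Sci.} 23, 2008.

\bibitem{DY} P. Diaconis, D. Ylvisaker. Conjugate priors for exponential families. \emph{Ann. Statist.} 7, 1979.

\bibitem{Falck} F. Falck, Z. Wang, C. Holmes. Is in-context learning in large language models Bayesian? A martingale perspective. \emph{ICML}, 2024.

\bibitem{FHW} E. Fong, C. Holmes, S. G. Walker. Martingale posterior distributions. \emph{J. R. Stat. Soc. B} 85, 2023.

\bibitem{FY} E. Fong, A. Yiu. Asymptotics for parametric martingale posteriors. arXiv:2410.17692, 2024.

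\bibitem{GLPR} S. Garelli, F. Leisen, L. Pratelli, P. Rigo. Asymptotics of predictive distributions driven by sample means and variances. arXiv:2403.16828, 2024.

\bibitem{Gerst} M. Gerstgrasser et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. arXiv:2404.01413, 2024.

\bibitem{GN} A. K. Gupta, D. K. Nagar. \emph{Matrix Variate Distributions}. Chapman \& Hall/CRC, 2000.

\bibitem{Hartigan} J. A. Hartigan. The maximum likelihood prior. \emph{Ann. Statist.} 26, 1998.

\bibitem{HW} C. Holmes, S. G. Walker. Statistical inference with exchangeability and martingales. \emph{Phil. Trans. R. Soc. A} 381, 2023.

\bibitem{JL} T. Jiang, D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.} 28, 2015.

\bibitem{Kazdan} J. Kazdan et al. Collapse or thrive? Perils and promises of synthetic data in a self-generating world. arXiv:2410.16713, 2024.

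\bibitem{Lee} H. Lee, E. Yun, G. Nam, E. Fong, J. Lee. Martingale posterior neural processes. \emph{ICLR}, 2023.

\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 1986.

\bibitem{RR} M. Z. R\'acz, J. Richey. A smooth transition from Wishart to GOE. \emph{J. Theoret. Probab.} 32, 2019.

\end{thebibliography}

\end{document}
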